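\documentclass[letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{A Short Proof of the Exact Matching Threshold in Correlated Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of the hidden vertex correspondence between two graphs subsampled from one stochastic block model with $k$ communities. Yang and Chung showed, for vanishing edge densities and under growth conditions on $k$, that exact matching becomes possible when the average degree of the intersection graph passes $\log n$. We give a short proof for the same estimator. The common edges that a wrong permutation loses are counted by vertex degrees, and those that it gains are bounded by a first moment. One estimate handles all wrong permutations, with no cycle decomposition and no division into cases. The proof needs no condition on $k$, and it applies to inhomogeneous random graphs with small edge probabilities. We also give a short proof of the converse.
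\end{abstract}

\section{Introduction}\label{sec:intro}

Community detection asks for a division of a network into groups that are better connected internally than to each other. Its standard test case is the stochastic block model (SBM) \cite{HLL83}, in which the probability of an edge depends on whether its endpoints share a community. A second network on the same population can make this task easier, since the union of two networks has more edges than either. To form the union, however, one must know which vertices correspond. Finding this correspondence from the edges alone is the graph matching problem.

R\'acz and Sridhar \cite{RS21} located the threshold for exact matching with two communities and logarithmic degrees. Yang and Chung \cite{YC23} extended it to vanishing densities and a growing number of communities, and deduced improved conditions for community recovery. Their main theorem says that exact matching is achievable once the correctly aligned graphs share, on average, more than $(1+\epsilon)\log n$ edges at a vertex.

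The purpose of this paper is to prove that theorem simply. We prove it without its side conditions (Thm.~\ref{thm:ach}), by an argument that makes no use of the block structure (Thm.~\ref{thm:inh}). The only outside tool is the Chernoff bound for the lower tail of a sum of independent variables. To have both sides of the threshold in one place, we also prove the converse (Thm.~\ref{thm:conv}).

\subsection{Correlated Stochastic Block Models}\label{sec:model}

Given probabilities $p_{ij}=p_{ji}$ for distinct $i,j\in[n]$, draw a parent graph $G$ that contains each pair $\{i,j\}$ independently with probability $p_{ij}$. Form $G_1$ and $G_2'$ from $G$ by retaining each edge with probability $s$, independently over the edges and over the two graphs. Renaming each vertex $i$ of $G_2'$ as $\pi_*(i)$ gives $G_2$. We observe $(G_1,G_2)$ and wish to recover the permutation $\pi_*$. We call $G_1,G_2$ \emph{correlated inhomogeneous graphs}, and $G_1\cap G_2'$ the \emph{intersection graph}.

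In the \emph{correlated SBMs} \cite{OGE16}, labels $\sigma=(\sigma_1,\dots,\sigma_n)$ are first drawn independently and uniformly from $[k]$. We then put $p_{ij}=p$ if $\sigma_i=\sigma_j$, and $p_{ij}=q$ otherwise. All of $p,q,s,k$ may depend on $n$. A given pair is an edge of the intersection graph with probability
\begin{equation}
\lambda:=s^2\,\frac{p+(k-1)q}{k}.
\end{equation}
The achievability results hold for every fixed $\pi_*$. In the converse, as in the proof in \cite{YC23}, $\pi_*$ is uniform and independent of $(\sigma,G_1,G_2')$.

\subsection{Related work and our contribution}\label{sec:prior}

Earlier achievability proofs follow two main routes. The first analyzes the permutation that maximizes the number of common edges. For the correlated Erd\H{o}s--R\'enyi model \cite{PG11}, Cullina and Kiyavash \cite{CK16,CK17} and Wu, Xu and Yu \cite{WXY22} did so by computing generating functions along the cycles that a permutation induces on vertex pairs. In \cite{WXY22}, the edges gained and lost by a permutation far from the truth are bounded separately, while permutations near the truth receive a joint bound. The proofs for SBMs in \cite{RS21,YC23} also have two such cases. They rest on a generating function in three variables and keep track of the number of errors in each community. Huang, Song and Yang \cite{HSY24} separate gains from losses at every distance from the truth. They bound the gain through the cumulants of paths and cycles, and obtain thresholds for partially correlated graphs up to constant factors.

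The second route is the core estimator of Cullina et al.\ \cite{CKMP19}, which seeks a partial matching whose common edges form a graph of large minimum degree. It was carried to SBMs in \cite{GRS22} and to inhomogeneous graphs in \cite{RS23}; Vassaux \cite{V26} uses a related estimator for partial matching of sparse graphs. The proof of R\'acz and Sridhar \cite{RS23} is the shortest earlier one that we know. It reduces the problem to maximal partial matchings, and then bounds exponential moments after splitting the dependent terms into independent classes. Their theorem assumes $\max p_{ij}\le n^{-\alpha+o(1)}$ with $\alpha>1/2$, so it covers only part of the range of \cite{YC23}. Asking for a larger minimum degree does not close the gap: the bound of \cite[Lemma A.4]{RS23} is trivial unless that degree exceeds $np^2s^2$, which in the range of \cite{YC23} can be far above the average degree $n\lambda$.

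We take the separation of gains from losses from \cite{WXY22,HSY24}, and the idea of summing degrees over mismatched vertices from \cite{CKMP19}. Our observation is that, applied to the \emph{true} intersection graph, this sum bounds the loss of all permutations at once. The sharp constant in the threshold is then needed only to bound the degree of a single vertex. The estimate for the gain can afford to waste any constant factor in the exponent, so a first moment suffices. That first moment is of the kind used in the disjointness lemma of Erd\H{o}s and Tetali \cite{ET90}, and a greedy selection takes the place of the independent classes of \cite{GRS22,RS23}.

Compared with the first route, this removes the cycle generating functions, the two cases, and the error counts by community. Compared with the second, it removes the partial matchings, the exponential moments for wrong matchings, and the assumption of polynomial sparsity. Our converse is the isolated vertex argument of \cite{CK16,CSKM16,RS21,YC23}, shortened by using only transpositions and by averaging over the labels.

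\section{Main Result}\label{sec:main}

All limits are as $n\to\infty$, and logarithms are natural. Let $A$ and $B$ be the adjacency matrices of $G_1$ and $G_2$, and let $S_n$ be the set of permutations of $[n]$. As in \cite{RS21,YC23}, we use the estimator
\begin{equation}\label{eq:est}
\hat\pi\in\argmax_{\pi\in S_n}\ \sum_{i<j}A_{i,j}B_{\pi(i),\pi(j)},
\end{equation}
which requires neither the labels nor the parameters.

\subsection{Exact graph matching}

\begin{theorem}[Achievability for exact matching]\label{thm:ach}
Consider the correlated SBMs with $p,q=o(1)$, $s\in[0,1]$ and any $k\ge1$. If, for a constant $\epsilon>0$,
\begin{equation}\label{eq:above}
ns^2\,\frac{p+(k-1)q}{k}\ge(1+\epsilon)\log n,
\end{equation}
then the estimator \eqref{eq:est} satisfies $\P(\hat\pi=\pi_*)=1-o(1)$.
\end{theorem}

\begin{theorem}[Converse for exact matching]\label{thm:conv}
Consider the correlated SBMs with $p,q,s\in[0,1]$. If, for a constant $\epsilon\in(0,1)$,
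\begin{equation}\label{eq:below}
ns^2\,\frac{p+(k-1)q}{k}\le(1-\epsilon)\log n
\quad\text{and}\quad k=o(n^{\epsilon}),
\end{equation}
then every estimator $\tilde\pi$, even one that is given $\sigma$, satisfies $\P(\tilde\pi=\pi_*)=o(1)$.
\end{theorem}

\begin{remark}[Comparison with the original statements]
Theorem 1 of \cite{YC23} further assumes that $nps^2,nqs^2\to\infty$ and $k\le C\min\{\sqrt{nps^2},nqs^2,n^c\}$. Remark 1 there asks whether $k$ may be as large as a power of $n$. Theorem~\ref{thm:ach} shows that every $k$ is allowed. Theorem 2 of \cite{YC23} is the converse for $k=O(n^t)$ with some $t=t(\epsilon)>0$, and it follows from Theorem~\ref{thm:conv} with $t=\epsilon/2$.
\end{remark}

\subsection{Correlated inhomogeneous graphs}

Theorem~\ref{thm:ach} follows from the next result by conditioning on the labels. For given $(p_{ij})$, the expected degree of $i$ in the intersection graph is
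\begin{equation}
d_i:=s^2\sum_{j\ne i}p_{ij}.
\end{equation}

\begin{theorem}[Achievability for inhomogeneous graphs]\label{thm:inh}
For every $\epsilon>0$ there is $c>0$ such that the following holds. If all $p_{ij}\le c$ and all $d_i\ge(1+\epsilon)\log n$, then $\pi_*$ is the only maximizer in \eqref{eq:est} with probability $1-o(1)$, uniformly in $(p_{ij})$, $s$ and $\pi_*$.
\end{theorem}

\begin{remark}[The bound on the edge probabilities]
R\'acz and Sridhar \cite[Sec.~V]{RS23} asked whether their assumption on $\max p_{ij}$ can be relaxed. Theorem~\ref{thm:inh} does this for exact matching, with \eqref{eq:est} in place of the core estimator. The constant $c$ has to depend on $\epsilon$: when every $p_{ij}$ equals a constant $p<1$, the threshold is $nps^2(1-\sqrt p)^2\sim\log n$ \cite[Thm.~4]{WXY22}.
\end{remark}

\section{Outline of Proof}\label{sec:outline}

\subsection{Notation}

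We write $e,f$ for unordered pairs of distinct vertices, and $A_e,B_e,p_e$ for the corresponding entries. A permutation acts on pairs by $\pi(\{i,j\})=\{\pi(i),\pi(j)\}$. A vertex or a pair is \emph{moved} by $\pi$ if it differs from its image. The degree of $i$ in the intersection graph is denoted by $D_i$.

\subsection{Achievability for exact graph matching}

Consider the setting of Theorem~\ref{thm:inh}. The value of $\pi$ in \eqref{eq:est} for $(G_1,G_2)$ equals that of $\pi_*^{-1}\circ\pi$ for $(G_1,G_2')$. We may therefore assume, here and in Appendix~\ref{app:ach}, that $\pi_*=\mathrm{id}$. The vectors $(A_e,B_e)$ are then independent over $e$, with $\E A_e=\E B_e=sp_e$ and $\E A_eB_e=s^2p_e$.

For $\pi\ne\mathrm{id}$, let $M_\pi$ be the set of moved vertices and put
\begin{equation}
w_\pi:=\sum_{i\in M_\pi}d_i .
\end{equation}
Define the \emph{gain} and the \emph{loss} of $\pi$ by
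\begin{equation}
X_\pi:=\sum_{e:\,\pi(e)\ne e}A_eB_{\pi(e)},\qquad
Y_\pi:=\sum_{e:\,\pi(e)\ne e}A_eB_e .
\end{equation}
A pair that is not moved contributes equally to the values of $\pi$ and $\mathrm{id}$. Hence $\pi$ does at least as well as $\mathrm{id}$ in \eqref{eq:est} if and only if $X_\pi\ge Y_\pi$.

\begin{lemma}[Loss]\label{lem:loss}
For every $\pi\neq\mathrm{id}$,
\begin{equation}
Y_\pi\ge\frac12\sum_{i\in M_\pi}(D_i-1).
\end{equation}
\end{lemma}

\begin{lemma}[Gain]\label{lem:gain}
If all $p_e\le c$, then for every $\pi\neq\mathrm{id}$ and every integer $t\ge1$,
\begin{equation}
\P(X_\pi\ge3t)\le(3c\,w_\pi/t)^t .
\end{equation}
\end{lemma}

Above the threshold there is a constant $\delta>0$ such that, with high probability, $D_i\ge\delta d_i$ for all $i$. By Lemma~\ref{lem:loss}, every wrong permutation then loses at least a fixed multiple of $w_\pi$ edges. By Lemma~\ref{lem:gain}, it gains that many with probability at most $\exp(-2w_\pi)\le n^{-2|M_\pi|}$, provided $c$ is small. These probabilities sum to $o(1)$. Appendix~\ref{app:ach} proves the two lemmas and supplies the constants.

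\subsection{Impossibility for exact graph matching}

Let $Z_\pi$ be the number of isolated vertices in the graph on $[n]$ with edge set $\{e:A_eB_{\pi(e)}=1\}$. For $\pi=\pi_*$ this graph is the intersection graph. Exchanging two isolated vertices with the same label cannot lower the likelihood, which gives the first lemma below. The second is a second moment computation.

\begin{lemma}\label{lem:post}
Almost surely, every $\pi$ with $Z_\pi>k$ satisfies
\begin{equation}
\P(\pi_*=\pi\mid A,B,\sigma)\le\frac1{Z_\pi-k}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:iso}
Under \eqref{eq:below}, $\P(Z_{\pi_*}\ge n^\epsilon/2)=1-o(1)$.
\end{lemma}

Together they show that the true permutation has vanishing posterior probability. The details are in Appendix~\ref{app:conv}.

\section{Conclusion and Open Problems}

When the edge probabilities are small, exact matching follows from a lower bound on the degrees of the intersection graph and a first moment bound on accidental common edges. This proves the achievability theorem of \cite{YC23} for every number of communities. Two questions are not settled by our argument.

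\begin{itemize}
\item \textbf{The converse for many communities:} Theorem~\ref{thm:conv} needs more isolated vertices than communities. For $k=n^a$ with fixed $a\in(0,1)$, it leaves open the average degrees between $(1-a)\log n$ and $\log n$.
\item \textbf{The critical window:} For sparse Erd\H{o}s--R\'enyi graphs, an average degree of $\log n+\omega(1)$ suffices \cite{CK17}. In that window the intersection graph can have vertices of degree one, for which Lemma~\ref{lem:loss} gives nothing. It would be interesting to reach the window by an equally short argument.
\end{itemize}

\appendices

\section{Proof of Theorems \ref{thm:ach} and \ref{thm:inh}}\label{app:ach}

We use the following Chernoff bound. If $W$ is a sum of independent $[0,1]$-valued variables and $\theta\in(0,1)$, then
\begin{equation}\label{eq:chernoff}
\P(W\le\theta\,\E W)\le\exp\bigl(-h(\theta)\,\E W\bigr),
\end{equation}
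where $h(\theta):=1-\theta+\theta\log\theta$. (Apply Markov's inequality to $\theta^W$, using $\theta^x\le1-(1-\theta)x$ on $[0,1]$.) Note that $h(\theta)>0$, and that $h(\theta)\to1$ as $\theta\to0$.

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
If $i\in M_\pi$ and the pair $\{i,j\}$ is not moved, then $j=\pi(i)$. So at least $D_i-1$ of the edges at $i$ in the intersection graph are moved. Summing over $i\in M_\pi$ counts each edge at most twice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Suppose that at least $3t$ moved pairs $e$ have $A_eB_{\pi(e)}=1$. Select one such pair $e$, delete $e$, $\pi(e)$ and $\pi^{-1}(e)$ from the list, and repeat. After $t$ rounds we have a set $F$ of $t$ such pairs with $F\cap\pi(F)=\emptyset$.

Now fix any set $F$ of $t$ moved pairs with $F\cap\pi(F)=\emptyset$. The variables $A_e$ and $B_{\pi(e)}$, $e\in F$, belong to $2t$ distinct pairs, so they are independent. They all equal $1$ with probability
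\[
\prod_{e\in F}s^2p_e\,p_{\pi(e)}\le\prod_{e\in F}c\,s^2p_e .
\]
Every moved pair meets $M_\pi$, so a union bound over $F$ gives
\[
\P(X_\pi\ge3t)\le\frac1{t!}\Bigl(\sum_{e:\,e\cap M_\pi\ne\emptyset}c\,s^2p_e\Bigr)^t\le\frac{(c\,w_\pi)^t}{t!}.
\]
Finally, $t!\ge(t/3)^t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:inh}}

Choose $\delta\in(0,1)$ with $(1+\epsilon)h(\delta)>1$, and set
\[
c:=\frac{\delta}{21}\exp(-14/\delta),\qquad t_\pi:=\lceil\delta w_\pi/7\rceil .
\]
Let $\mathcal D$ be the event that $D_i\ge\delta d_i$ for all $i$. Each $D_i$ is a sum of independent indicators with total mean $d_i$, so \eqref{eq:chernoff} gives $\P(\mathcal D^c)\le n^{1-(1+\epsilon)h(\delta)}$.

Take $n$ so large that $\delta\log n\ge49$. For every $\pi\ne\mathrm{id}$ we have $w_\pi\ge|M_\pi|\log n$, and hence $\delta w_\pi\ge49|M_\pi|$. On $\mathcal D$, Lemma~\ref{lem:loss} therefore gives
\[
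Y_\pi\ge\frac{\delta w_\pi-|M_\pi|}{2}\ge\frac{3\delta w_\pi}{7}+3\ge3t_\pi .
\]
The number $t_\pi$ is not random, so Lemma~\ref{lem:gain} gives
\[
\P(X_\pi\ge3t_\pi)\le(21c/\delta)^{t_\pi}\le\exp(-2w_\pi)\le n^{-2|M_\pi|}.
\]
At most $n^m$ permutations move exactly $m$ vertices. Thus
\begin{align*}
\P(\exists\,\pi\ne\mathrm{id}:X_\pi\ge Y_\pi)
&\le\P(\mathcal D^c)+\sum_{\pi\ne\mathrm{id}}\P(X_\pi\ge3t_\pi)\\
&\le n^{1-(1+\epsilon)h(\delta)}+\sum_{m\ge2}n^{-m}.
\end{align*}
This bound depends only on $\epsilon$ and $n$, and it tends to $0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:ach}}

Here $d_i$ is a function of $\sigma$. Put $\rho:=\max\{p,q\}=o(1)$, and fix $\theta\in(0,1)$ with $\theta(1+\epsilon)>1+\epsilon/2$. Given $\sigma_i$, the variable $d_i/\rho$ is a sum of independent $[0,1]$-valued variables with total mean $(n-1)\lambda/\rho$. By \eqref{eq:above} and \eqref{eq:chernoff}, for large $n$,
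\[
\P\bigl(d_i<(1+\epsilon/2)\log n\bigr)\le n^{-h(\theta)/\rho}=o(1/n).
\]
So with probability $1-o(1)$ over $\sigma$, the hypotheses of Theorem~\ref{thm:inh} hold with $\epsilon/2$ in place of $\epsilon$. Applying that theorem conditionally on $\sigma$ finishes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
The posterior probability of $\pi$ is proportional to $L(\pi):=\prod_eP_e(A_e,B_{\pi(e)})$, where
\begin{gather*}
P_e(1,1)=p_es^2,\qquad P_e(1,0)=P_e(0,1)=p_es(1-s),\\
P_e(0,0)=1-p_e+p_e(1-s)^2 .
\end{gather*}
In particular,
\begin{equation}\label{eq:pos}
P_e(1,1)P_e(0,0)\ge P_e(1,0)P_e(0,1).
\end{equation}
Let $u\ne v$ be two of the vertices counted by $Z_\pi$, with $\sigma_u=\sigma_v$, and let $\pi':=\pi\circ(u\;v)$. For $j\notin\{u,v\}$, the pairs $e=\{u,j\}$ and $f=\{v,j\}$ have $P_e=P_f$. Passing from $\pi$ to $\pi'$ exchanges $B_{\pi(e)}$ and $B_{\pi(f)}$ in their two factors. All other factors stay the same.

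If $A_e=A_f$ or $B_{\pi(e)}=B_{\pi(f)}$, the product of the two factors is unchanged. Otherwise their arguments are $(1,0)$ and $(0,1)$, because $u$ and $v$ are isolated and so neither argument is $(1,1)$. The exchange turns them into $(1,1)$ and $(0,0)$. By \eqref{eq:pos}, $L(\pi')\ge L(\pi)$.

If $z_a$ of the isolated vertices have label $a$, the number of choices for $\{u,v\}$ is $\sum_{a=1}^k\binom{z_a}2\ge\sum_{a=1}^k(z_a-1)=Z_\pi-k$. So at least $Z_\pi-k$ permutations have posterior probability no smaller than that of $\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Write $Z:=Z_{\pi_*}$, and let adjacency refer to the intersection graph. Given $\sigma_1$, the other vertices are adjacent to vertex $1$ independently, each with probability $\lambda$. Since $n\lambda\le(1-\epsilon)\log n$,
\[
\E Z=n(1-\lambda)^{n-1}\sim n\exp(-n\lambda)\ge n^\epsilon .
\]
Now condition on $\sigma_1$ and $\sigma_2$. A vertex $j\ge3$ is adjacent to $1$ with probability $\lambda$, and likewise to $2$. It is adjacent to both with probability at most $k\lambda^2$, because $s^2p_{2j}\le k\lambda$ always holds. These events are independent over $j$, so
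\begin{align*}
\P(1\text{ and }2\text{ are isolated})&\le(1-2\lambda+k\lambda^2)^{n-2}\\
&\le(1+o(1))\exp(-2n\lambda),
\end{align*}
where we used $nk\lambda^2\le k(\log n)^2/n=o(1)$. Hence $\E[Z(Z-1)]\le(1+o(1))(\E Z)^2$. As $\E Z\to\infty$, Chebyshev's inequality shows that $Z/\E Z\to1$ in probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}

By conditioning on any internal randomness, we may assume that $\tilde\pi$ is a function of $(A,B,\sigma)$. Then so is $Z_{\tilde\pi}$. For large $n$, Lemmas~\ref{lem:post} and~\ref{lem:iso} give
\begin{align*}
\P(\tilde\pi=\pi_*)
&\le\P(Z_{\pi_*}<n^\epsilon/2)+\P(\tilde\pi=\pi_*,\ Z_{\tilde\pi}\ge n^\epsilon/2)\\
&\le o(1)+\frac1{n^\epsilon/2-k}.
\end{align*}
This tends to $0$ because $k=o(n^\epsilon)$. \hfill$\square$

\end{document}
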